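# A Short Proof of the Phase Transition for Exact Recovery of Stochastic Block Model by Ising Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao, Ye and Huang showed that one sample of an Ising model on the stochastic block model (SBM) recovers the communities exactly on one side of a sharp threshold and fails on the other. We give a short, self-contained proof of their theorem for any fixed number of communities. All three phases follow from one exponential moment of the energy. The proof needs no large-deviation rate function, no conditioning on typical graphs and no variance estimate. It also improves the bound in each phase, and it doubles the error exponent in the recovery phase.

**Keywords:** stochastic block model; exact recovery; Ising model; fractional moment; leave-one-out

## 1. Introduction

The stochastic block model (SBM) is a random graph with a planted partition of its nodes [1]. Exact recovery is the task of finding this partition with no misclassified node. For $k$ communities of equal size, with edge probabilities $a\frac{\log n}{n}$ inside communities and $b\frac{\log n}{n}$ between them, the threshold for this task is $\sqrt a-\sqrt b=\sqrt k$ [2–4].

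Zhao, Ye and Huang [5], building on Ye [6], estimate the partition by one sample from an Ising model on the observed graph. The model has an inverse temperature $\beta$ and a repulsion strength $\gamma$. Their main theorem ([5], Theorem 2) says that the sample is correct with high probability if $\gamma>b$ and $\beta$ exceeds an explicit value $\beta^*$. It is wrong with high probability if either inequality is reversed. Each case comes with a rate.

In this article we reprove that theorem, with better rates. Two steps replace most of the original argument. For recovery, we bound the probability of each wrong partition by a fractional power of its Boltzmann weight *before* averaging over the graph. For failure at high temperature, we estimate the expected reciprocal of a partial partition function directly, by leaving out one node at a time. No result from the literature is used in the proofs.

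Section 2 compares the argument with earlier work. Section 3 defines the SBM, and Section 4 states the theorem and explains the idea of the proof. Section 5 applies the same argument to energy minimization. Section 6 concludes, and Section 7 contains all proofs.

We use the following notation. The nodes form the set $[n]=\{1,\dots,n\}$, the labels form a set $W$ of size $k\ge2$, and a *state* is a vector $\sigma\in W^n$. The *orbit* $S_k(\sigma)$ consists of the states obtained from $\sigma$ by permuting the labels. We write $\delta$ for the Kronecker delta and $\operatorname{dist}$ for the Hamming distance, and we put
$$m=\frac nk,\qquad \ell=\frac{\log n}{n}.$$
The parameters $a,b,k,\gamma,\beta$ are fixed, and $n$ is a sufficiently large multiple of $k$. Constants, including those in $O(\cdot)$, may depend on these parameters and on a fixed exponent $s$ or $t$. They never depend on $n$ or on the state.

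## 2. Related Works

The closest works are [6], which treats $k=2$, and [5], which treats general $k$ with error bounds. We know of no other proof of the full statement. The proof in [5] rests on its Lemmas 1 and 6–12. Three of these are stated there without proof, two of them as extensions of propositions in [6]. The two arguments compare as follows.

| Step | Argument in [5] | Argument here |
|---|---|---|
| Recovery, states near the truth | Tail bounds at each energy level, conditioning on a good event, summation over levels and Markov's inequality (Lemmas 7, 9) | One fractional moment per state |
| Recovery, distant states | Exact pair counts, a case analysis of the confusion matrix and a Chernoff bound (Lemmas 6, 8) | One counting inequality and the same moment |
| Failure for $\beta<\beta^*$ | Conditional mean, conditional variance and Chebyshev's inequality (Lemmas 10, 11) | Leave-one-out and the same moment |
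| Failure for $\gamma<b$ | A bound for every state far from the constant states (Lemma 12) | The same moment at one state |

We keep several ideas of [5,6]: the separation of near and distant states, a small exponent for the distant ones, and the use of single flips and constant states to prove failure. The explanation of $\beta^*$ by the mean weight of a single flip is due to Ye [6].

The individual tools also have precedents. Zhang and Zhou [7] combine exponential moments with counts of split and merged pairs. Their Lemma 5.3 is a counterpart of our Lemma 2 for nearly balanced states. Zhuo and Gao [8] and van Waaij and Kleijn [9] prove exact recovery for Bayesian posteriors, and Proposition 2.4 of [9] corresponds to the choice $s=\beta/2$ in our Lemma 1. These results do not locate a threshold in the temperature.

The inequality $\min\{1,x\}\le x^\rho$ for $0\le\rho\le1$ is Gallager's device from channel coding [10], a field in which decoders at finite temperature are also studied [11]. Removing one summand to gain independence is familiar from the Chen–Stein method [12]. The random representatives in Lemma 2 resemble the random pivots used in correlation clustering [13].

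## 3. Stochastic Block Model and Exact Recovery

As in [5], we assume throughout that
$$a>b>0,\qquad \sqrt a-\sqrt b>\sqrt k. \tag{1}$$

**Definition 1** (Symmetric SBM). Fix a state $X$ whose label classes $V_1,\dots,V_k$, called communities, all have size $m$. The random graph $G$ contains each pair $\{i,j\}$ independently, with probability $a\ell$ if $X_i=X_j$ and $b\ell$ otherwise.

**Definition 2** (Accuracy and error). For a possibly randomized estimator $\hat X$ computed from $G$, let
$$P_a(\hat X)=P(\hat X\in S_k(X)),\qquad P_e(\hat X)=1-P_a(\hat X).$$
The estimator achieves exact recovery if $P_e(\hat X)\to0$.

## 4. Phase Transition of the Ising Model

**Definition 3** (Ising model with $k$ states [5]). Let $\gamma,\beta>0$. Put $J_{ij}=1$ if $\{i,j\}$ is an edge of $G$, and $J_{ij}=-\gamma\ell$ otherwise. The energy and the probability of a state are
$$H(\sigma)=-\sum_{i<j}J_{ij}\,\delta(\sigma_i,\sigma_j),\qquad \pi_G(\sigma)=\frac{e^{-\beta H(\sigma)}}{\sum_{\tau\in W^n}e^{-\beta H(\tau)}}.$$

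The estimator $\hat X^*$ is one sample from $\pi_G$, so $P_a(\hat X^*)=\mathbb E[\pi_G(S_k(X))]$. Its behavior is governed by
$$g(s)=1+\frac{a(e^{-s}-1)+b(e^{s}-1)}{k},\qquad \bar\beta=\frac12\log\frac ab,\qquad \tilde g(\beta)=g(\min\{\beta,\bar\beta\}).$$
On $[0,\bar\beta]$, the function $g$ decreases strictly from $1$ to $g(\bar\beta)=1-(\sqrt a-\sqrt b)^2/k$, which is negative by (1). Its unique zero in this interval is
$$\beta^*=\log\frac{a+b-k-\sqrt{(a+b-k)^2-4ab}}{2b}.$$

**Theorem 1** (Zhao, Ye and Huang [5], Theorem 2). *Fix $\epsilon>0$ and $C>0$. For all sufficiently large $n$:*

1. *If $\gamma>b$ and $\beta>\beta^*$, then $P_e(\hat X^*)\le n^{\tilde g(\beta)/2+\epsilon}$.*
2. *If $\gamma>b$ and $\beta<\beta^*$, then $P_a(\hat X^*)\le(1+o(1))\max\{n^{g(\bar\beta)},n^{-g(\beta)+\epsilon}\}$.*
3. *If $\gamma<b$, then $P_a(\hat X^*)\le e^{-Cn}$.*

Cases 2 and 3 assert that recovery fails, so they are bounds on $P_a$. We have written them in the form derived in Section 8.2 of [5]. We prove the following stronger statement.

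**Theorem 2.** *There is a constant $c>0$ such that, for all sufficiently large $n$:*

1. *If $\gamma>b$ and $\beta>\beta^*$, then $P_e(\hat X^*)\le(k-1+o(1))\,n^{\tilde g(\beta)}$.*
2. *If $\beta<\bar\beta$, then $P_a(\hat X^*)\le\big(1+c\,n^{g(\beta)}\big)^{-1}$.*
3. *If $\gamma<b$, then $P_a(\hat X^*)\le e^{-cn\log n}$.*

Theorem 1 follows case by case. In Case 1, $\tilde g(\beta)<0$. In Case 2, $\beta^*<\bar\beta$ and $c^{-1}\le n^\epsilon$ for large $n$. In Case 3, $c\log n\ge C$ for large $n$.

Cases 1 and 2 of Theorem 2 together also cover the critical point and determine the order of the error above it.

**Corollary 1.** *Let $\gamma>b$. Then $\hat X^*$ achieves exact recovery if and only if $\beta>\beta^*$. For $\beta^*<\beta<\bar\beta$, we have $P_e(\hat X^*)=\Theta(n^{g(\beta)})$.*

We now explain the idea of the proof. Let
$$\Delta(\sigma)=H(\sigma)-H(X).$$
Relative to $X$, the single flips have total expected weight of order $n^{g(\beta)}$. For large $\beta$ this tends to infinity, because on rare graphs a single weight $e^{-\beta\Delta(\sigma)}$ is huge. The proofs in [5,6] remove those graphs by conditioning. However, a huge weight still yields a probability of at most one, and this allows us to lower the exponent instead.

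**Lemma 1.** *For every graph $G$, every state $\sigma$ and every $s\in(0,\beta]$,*
$$\pi_G(S_k(\sigma))\le e^{-s\Delta(\sigma)}. \tag{2}$$

The exponent may depend on the state. We take $\min\{\beta,\bar\beta\}$ near $X$ and a small constant elsewhere, and summing the expectations gives Case 1. Exchanging the roles of $X$ and a constant state gives Case 3. For Case 2, we show that the odds of error are at least a constant times $\sum_v\mathbb E[w_v/(1+w_v)]$, where the $w_v$ are weights of single flips. Two moments of $w_v$ suffice to estimate this sum.

## 5. Exact Recovery via Energy Minimization

Two deterministic estimators are also studied in [5]. The first, $\hat X'$, minimizes $H$ over $W^n$. The second, $\hat X''$, minimizes $\sum_{\{i,j\}\notin E(G)}\delta(\sigma_i,\sigma_j)$ over the *balanced* states, which use each label exactly $m$ times. Ties may be broken arbitrarily. Our proof of Case 1 applies to both.

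**Theorem 3.** *As $n\to\infty$:*

1. *If $\gamma>b$, then $P_e(\hat X')\le(k-1+o(1))\,n^{g(\bar\beta)}$.*
2. *$P_e(\hat X'')\le\big(\frac{k-1}{2k}+o(1)\big)\,n^{2g(\bar\beta)}$.*

This is Theorem 3 of [5], with the constant $(k-1)^2$ in the second bound reduced to $\frac{k-1}{2k}$.

## 6. Conclusions

We derived the phase transition of [5] from one moment formula, an elementary count of pairs and a leave-one-out inequality. The argument improves all three bounds and also covers energy minimization. It gives the exact order of the error for $\gamma>b$ and $\beta^*<\beta<\bar\beta$. Like Theorem 1, it does not decide the boundary case $\gamma=b$, $\beta>\beta^*$.

## 7. Proof of Main Theorems

### 7.1. Proof of Theorem 2

**Proof of Lemma 1.** The energy is constant on orbits, and $|S_k(X)|=k!$. Hence
$$\pi_G(S_k(\sigma))=\frac{|S_k(\sigma)|}{k!}\,e^{-\beta\Delta(\sigma)}\,\pi_G(S_k(X))\le e^{-\beta\Delta(\sigma)}. \tag{3}$$
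The left side is a number $y\in[0,1]$, so $y\le y^{s/\beta}\le e^{-s\Delta(\sigma)}$. $\square$

Say that $\sigma$ *splits* the pair $\{i,j\}$ if $X_i=X_j$ and $\sigma_i\ne\sigma_j$. Say that it *merges* the pair if $X_i\ne X_j$ and $\sigma_i=\sigma_j$. By Definition 3,
$$\Delta(\sigma)=\sum_{\text{split}}J_{ij}-\sum_{\text{merged}}J_{ij}. \tag{4}$$
Let $A$ and $B$ be the numbers of split and merged pairs, and let $d(\sigma)$ be the distance from $\sigma$ to the nearest element of $S_k(X)$.

**Lemma 2.** *Let $\sigma$ be any state and $r=\operatorname{dist}(\sigma,X)$. Then:*

1. *$A\le B$;*
2. *$|A-rm|\le r^2$ and $|B-rm|\le r^2$;*
3. *$B\ge m\,d(\sigma)/(k+2)$.*

**Proof.** (1) If the label classes of $\sigma$ have sizes $n_1,\dots,n_k$, then $B-A=\sum_u\binom{n_u}2-k\binom m2$. This is nonnegative by convexity.

(2) Every split or merged pair contains one of the $r$ changed nodes. Among the unchanged nodes, a changed node is split from exactly those in its own community, and merged with exactly those in the community whose label it takes. Each of these two sets has between $m-r$ and $m$ elements. There are at most $r^2$ pairs of changed nodes.

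(3) Choose a representative from each community, uniformly and independently. Let $Y_1$ count the merged pairs containing at least one representative, and $Y_2$ those containing two. Then $\mathbb E[Y_1]\le2B/m$ and $\mathbb E[Y_2]=B/m^2$.

If $Y_2=0$, the representatives carry all $k$ labels, so some $\tau\in S_k(X)$ agrees with $\sigma$ on all of them. A node $v$ with $\sigma_v\ne\tau_v$ is then not a representative, and it is merged with the representative labeled $\sigma_v$. Thus $d(\sigma)\le Y_1$ when $Y_2=0$, and $d(\sigma)\le Y_1+nY_2$ in all cases. Taking expectations gives $d(\sigma)\le(k+2)B/m$. $\square$

**Lemma 3.** *Let $h(s)=b(e^s-1)-\gamma s$. For each fixed real $s$, uniformly in $\sigma$,*
$$\log\mathbb E\big[e^{-s\Delta(\sigma)}\big]=\ell\,\big[k(g(s)-1)A+h(s)(B-A)+O(\ell B)\big]. \tag{5}$$
*In particular, if $\operatorname{dist}(\sigma,X)=r$, then*
$$\mathbb E\big[e^{-s\Delta(\sigma)}\big]=n^{\,r\,(g(s)-1+O(r/n+\ell))}. \tag{6}$$
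*For fixed $r$, this equals $(1+o(1))\,n^{r(g(s)-1)}$.*

**Proof.** A pair with edge probability $z\ell$, where $z\in\{a,b\}$, satisfies
$$\log\mathbb E\big[e^{sJ_{ij}}\big]=\log\big(z\ell e^s+(1-z\ell)e^{-s\gamma\ell}\big)=\ell\,\big(z(e^s-1)-\gamma s\big)+O(\ell^2).$$
The terms of (4) are independent, so their contributions to the left side of (5) add. Up to $O(\ell^2)$, a merged pair contributes $\ell h(s)$, and a split pair contributes
$$\ell\big(a(e^{-s}-1)+\gamma s\big)=\ell\big(k(g(s)-1)-h(s)\big).$$
Summing and using $A\le B$ gives (5). For (6), substitute $A=rm+O(r^2)$, $B-A=O(r^2)$ and $B\le2rn$, all of which follow from Lemma 2(2). $\square$

**Proof of Theorem 2.** **(1)** Let $s=\min\{\beta,\bar\beta\}$, so that $g(s)=\tilde g(\beta)<0$. Fix $\eta>0$ so small that the term $O(r/n+\ell)$ in (6) is at most $|g(s)|/4$ whenever $r\le\eta n$ and $n$ is large. Since $h(0)=0$ and $h'(0)=b-\gamma<0$, we can also fix $t\in(0,s]$ with $h(t)<0$. Note that $g(t)<1$.

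Represent each orbit other than $S_k(X)$ by an element nearest to $X$. Lemma 1 gives
$$P_e(\hat X^*)\le\sum_{1\le\operatorname{dist}(\sigma,X)\le\eta n}\mathbb E\big[e^{-s\Delta(\sigma)}\big]+\sum_{d(\sigma)>\eta n}\mathbb E\big[e^{-t\Delta(\sigma)}\big]. \tag{7}$$

Apply (6) to the first sum. The $(k-1)n$ states at distance $1$ contribute $(k-1+o(1))\,n^{g(s)}$. There are at most $(kn)^r$ states at distance $r$, and together they contribute at most
$$\big(k\,n^{3g(s)/4}\big)^r. \tag{8}$$
The sum of (8) over $r\ge2$ is $O(n^{3g(s)/2})=o(n^{g(s)})$.

For the second sum, put $\kappa=\min\{k(1-g(t)),-h(t)\}>0$. Both $A$ and $B-A$ are nonnegative, so (5) and Lemma 2(3) give
$$\log\mathbb E\big[e^{-t\Delta(\sigma)}\big]\le-\frac\kappa2\,\ell B\le-\frac{\kappa\eta}{2k(k+2)}\,n\log n.$$
There are at most $k^n$ terms, so this sum is also $o(n^{g(s)})$.

**(2)** For $v\in V_1$, let $X^v$ be obtained from $X$ by giving $v$ the label of $V_2$. Put
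$$w_v=e^{-\beta\Delta(X^v)}=\exp\Big(\beta\sum_{j\in V_2}J_{vj}-\beta\sum_{j\in V_1\setminus\{v\}}J_{vj}\Big),\qquad T=1+\sum_{v\in V_1}w_v.$$
The state $X$ and the states $X^v$ lie in distinct orbits, each of size $k!$. The equality in (3) therefore gives $T\,\pi_G(S_k(X))\le1$, so
$$P_a(\hat X^*)\le x:=\mathbb E[1/T].$$

Now leave out the node $v$ by setting
$$T_v=1+\sum_{u\in V_1\setminus\{v\}}w_u\,e^{\beta J_{uv}}.$$
The factor $e^{\beta J_{uv}}$ cancels the only factor of $w_u$ that involves $v$. Thus $T_v$ depends only on pairs not containing $v$, and it is independent of $w_v$. Since $|J_{uv}|\le1$ and $T_v\ge1$,
$$T\le w_v+e^\beta T_v\le e^\beta(1+w_v)T_v\qquad\text{and}\qquad T_v\le e^\beta T.$$
Consequently,
$$1-x=\sum_{v\in V_1}\mathbb E\Big[\frac{w_v}{T}\Big]\ge e^{-\beta}\sum_{v\in V_1}\mathbb E\Big[\frac{w_v}{1+w_v}\Big]\,\mathbb E\Big[\frac1{T_v}\Big]\ge e^{-2\beta}\,x\sum_{v\in V_1}\mathbb E\Big[\frac{w_v}{1+w_v}\Big]. \tag{9}$$

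Let $\theta=\min\{2,\bar\beta/\beta\}\in(1,2]$, so that $g(\theta\beta)<g(\beta)$. For every $w>0$,
$$w-\frac{w}{1+w}=\frac{w^2}{1+w}\le\min\{w,w^2\}\le w^\theta.$$
Using (6) with $r=1$, at $s=\beta$ and at $s=\theta\beta$, we obtain
$$\mathbb E\Big[\frac{w_v}{1+w_v}\Big]\ge\mathbb E[w_v]-\mathbb E[w_v^\theta]=(1+o(1))\,n^{g(\beta)-1}.$$
As $|V_1|=n/k$, inequality (9) yields $1-x\ge c\,n^{g(\beta)}x$ for large $n$, with $c=e^{-2\beta}/(2k)$. Hence $x\le(1+c\,n^{g(\beta)})^{-1}$.

**(3)** Here $h'(0)=b-\gamma>0$, so we can fix $t\in(0,\beta]$ with $h(-t)<0$. Let $\mathbf 1$ be a constant state. Since $\pi_G(X)=e^{\beta\Delta(\mathbf 1)}\pi_G(\mathbf 1)$,
$$\pi_G(X)\le\min\{1,e^{\beta\Delta(\mathbf 1)}\}\le e^{t\Delta(\mathbf 1)}.$$
The state $\mathbf 1$ has $A=0$ and $B=\binom k2m^2=\frac{k-1}{2k}n^2$. By (5) with $s=-t$,
$$P_a(\hat X^*)\le k!\;\mathbb E\big[e^{t\Delta(\mathbf 1)}\big]=k!\,\exp\Big(\frac{k-1}{2k}\big(h(-t)+o(1)\big)\,n\log n\Big).$$
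This is at most $e^{-cn\log n}$ for a suitable $c>0$ and all large $n$. $\square$

### 7.2. Proof of Theorem 3

**Proof of Theorem 3.** **(1)** If $\hat X'\in S_k(\sigma)$, then $\Delta(\sigma)\le0$. The indicator of this event is therefore at most $e^{-s\Delta(\sigma)}$ for every $s>0$. With this in place of (2), the proof of Theorem 2(1) applies unchanged with $s=\bar\beta$.

**(2)** The estimator $\hat X''$ does not depend on $\gamma$, so fix any $\gamma>b$. On balanced states,
$$H(\sigma)=(1+\gamma\ell)\sum_{\{i,j\}\notin E(G)}\delta(\sigma_i,\sigma_j)-k\binom m2.$$
Thus $\hat X''$ minimizes $H$ over the balanced states, which include $X$. As in part (1), the right side of (7) with $s=\bar\beta$ bounds $P_e(\hat X'')$, and now only balanced states need to be summed.

No balanced state is at distance $1$ from $X$. Those at distance $2$ exchange the labels of two nodes in different communities. There are $\frac{k-1}{2k}n^2$ of them, and by (6) each contributes $(1+o(1))\,n^{2g(\bar\beta)-2}$. The sum of (8) over $r\ge3$ is $O(n^{9g(\bar\beta)/4})$, and the second sum in (7) decays faster than any power of $n$. Both are $o(n^{2g(\bar\beta)})$. $\square$
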